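# Subgame Perfect Equilibria on Dense Colored Digraphs: Their Limits and a Random-Free Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored digraphon mean field games approximate games on large weighted and directed networks when each agent reacts only to its own state. We determine what happens when agents observe and react to each other. We consider games with finite state space, action space and horizon, continuous data, observed actions and public randomization. The digraphs are dense, and their pairs of opposite edge colors converge in cut norm. For all such games we characterize the limits of $\varepsilon$-subgame perfect equilibria, as $\varepsilon\to0$, by a backward recursion. It reveals punishments that reach one agent through its own links and leave the mean field unchanged. This yields a dichotomy for games whose mean field equilibrium determines rewards and transitions uniquely from every initial condition. All limits are mean field equilibria in all such games if and only if the digraphon is $\{0,1\}$-valued. Finally, a monotone congestion game shows that even exact pure Markov perfect equilibria can fail to converge, and that three random graph models with the same digraphon can have three different thresholds for cooperation.

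## I. Introduction

Mean field games [1], [2] replace a large population by a distribution that no single agent can influence. Graphon mean field games [3], [4], [5] add a network to this picture. Fabian, Cui and Koeppl [6] extended them to weighted and directed networks through colored digraphons. They showed that, under Lipschitz assumptions, a colored digraphon mean field equilibrium (CDMFE) is approximately optimal for most agents of a large finite game in which policies depend on the agent's own state.

To use a CDMFE as a prediction, one needs the converse: equilibria of the finite game should be close to it. Banks and neighbors observe each other, so the converse should cover strategies that respond to what others do. For diffusions with non-degenerate noise, Lacker [7] showed that limits of closed-loop equilibria are weak mean field equilibria, and Djete [8] recently obtained a two-sided characterization with graphon interactions. In discrete time and without a network, convergence is known for transition probabilities bounded below and Lipschitz feedback [9], and for short horizons [10]. On the other hand, Doncel, Gast and Gaujal [11] gave examples in which equilibria based on retaliation do not converge. To our knowledge, the limits of subgame perfect equilibria with observed actions have not been characterized, nor has their dependence on the network.

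The network creates a new effect. Put half of the vertices of a random graph of density $1/2$ into state $1$. However this half is chosen, almost every vertex sees about half of its neighbors in state $1$. Yet the half can be chosen to be the neighborhood of one given vertex. A population that is indifferent about who takes which action can thus punish a single agent at no cost, without moving the mean field.

Our contributions are the following:

i) For finite state, action and time sets, observed actions and public randomization, we characterize all limits of approximate subgame perfect equilibria on convergent dense colored digraphs (Theorem 1). No monotonicity, uniqueness or noise is required.

ii) We show that these limits are CDMFEs in every game with a unique equilibrium environment from every initial condition exactly when the digraphon is random-free (Theorem 2).

iii) We solve an example in which exact equilibria fail to converge and the limit depends on the reciprocity of edges, which the colored digraphon does not record (Theorem 3).

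Several ideas come from earlier work. Enforcing play by the deviator's worst equilibrium is due to Abreu [12], see also [13]. Using multiple equilibria as threats over a finite horizon is due to Benoît and Krishna [14]. Individual punishments in large populations are surveyed in [15]. Our compactness argument follows the weak approach of [16], with labels treated as part of the state as in [17].

## II. Colored Digraphons and Views

Split $\mathcal I=[0,1]$ into intervals $I_1,\dots,I_N$ of length $1/N$, and let $j(\alpha)$ be the index of the interval containing $\alpha$. A $k$-colored digraph $G_N$ gives each ordered pair $ij$, loops included, a color $c_{ij}\in\{1,\dots,k\}$. Put $\mathcal A=\{1,\dots,k\}^2$ and
$$a_{ij}=(c_{ij},c_{ji}),\qquad R_N^a(\alpha,\beta)=\mathbf 1\{a_{j(\alpha)j(\beta)}=a\}.$$

A *pair digraphon* is a family $R=(R^a)_{a\in\mathcal A}$ of nonnegative Borel kernels that sum to one and satisfy $R^{(h,h')}(\alpha,\beta)=R^{(h',h)}(\beta,\alpha)$. Recording opposite edges jointly is standard for limits of digraphs [18]. The $k$-digraphon of [6], [19] is the marginal $W^h=\sum_{h'}R^{(h,h')}$. Coloring opposite edges independently, as in [6], corresponds to $R^{(h,h')}(\alpha,\beta)=W^h(\alpha,\beta)W^{h'}(\beta,\alpha)$. The cut norm is $\|D\|_\square=\sup_{S,S'}|\int_{S\times S'}D|$.

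**Assumption 1.** Along an infinite set of sizes $N$, we have $\eta_N:=\sum_a\|R_N^a-R^a\|_\square\to0$.

For a finite set $F$, let $\mathcal L(F)$ be the set of probability measures on $\mathcal I\times F$ whose first marginal is Lebesgue measure. We identify them with their densities. Enumerate the dyadic intervals as $D_1=\mathcal I,D_2,\dots$ and set
$$d(\lambda,\lambda')=\sum_{n\ge1}2^{-n}\sum_{f\in F}|(\lambda-\lambda')(D_n\times\{f\})|.$$
Then $\mathcal L(F)$ is compact, and $d$ metrizes weak-$*$ convergence of the densities.

Let $\mathcal X$ be the finite state space. A *mean field* is an element $\mu\in\mathcal L(\mathcal X)$. A *view* is an element $\nu\in\mathcal L(\mathcal A\times\mathcal X)$. It describes the population together with its links to one agent. The *field* $g(\nu)$ is the marginal of $\nu$ on $\mathcal A\times\mathcal X$, so that $|g(\nu)-g(\nu')|_1\le2d(\nu,\nu')$.

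A state profile $\mathbf x\in\mathcal X^N$ has the mean field $\mu[\mathbf x]$ with density $\delta_{x^{j(\beta)}}$ at $\beta$. It gives agent $i$ the view $\nu^i[\mathbf x]$ with density $\delta_{(a_{ij(\beta)},\,x^{j(\beta)})}$, and the field $g^i[\mathbf x]=g(\nu^i[\mathbf x])$. The *typical view* of label $\alpha$ is $R_\alpha\mu$, with density $R^a(\alpha,\beta)\mu^\beta(x)$. In a typical view, links and states are independent given the label $\beta$.

**Lemma 1.** (i) Let $\Phi(p,\alpha,f)$ be bounded, Borel, and continuous in a parameter $p$ from a metric space. Then $(p,\lambda)\mapsto\int\Phi(p,\cdot)\,d\lambda$ is continuous for $\lambda\in\mathcal L(F)$.

(ii) Each map $\mu\mapsto R_\alpha\mu$ is continuous, and for every profile $\mathbf x$,
$$\int_{\mathcal I}d\big(\nu^{j(\alpha)}[\mathbf x],R_\alpha\mu[\mathbf x]\big)\,d\alpha\le2|\mathcal X|\eta_N .$$

*Proof.* If $p_n\to p$, then $\Phi(p_n,\cdot)\to\Phi(p,\cdot)$ in $L^1$. The densities are bounded by one and converge weak-$*$, which gives (i). Multiplication by a bounded function is weak-$*$ continuous, so $R_\alpha$ is continuous. The masses that the two views give to $D_n\times\{(a,x)\}$ differ by $\int_S(R_N^a-R^a)(\alpha,\beta)\,d\beta$, where $S=\{\beta\in D_n:x^{j(\beta)}=x\}$. Splitting according to sign, the $L^1(d\alpha)$ norm of this difference is at most $2\|R_N^a-R^a\|_\square$. ∎

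Thus most agents have a nearly typical view at every profile. Which agents are the exceptions can depend on the profile.

## III. Finite Agent Model

Let $\mathcal U$ be a finite action set and $\mathcal T=\{0,\dots,T-1\}$. At time $t$, an agent with state $x$, action $u$ and field $g$ receives the reward $r_t(x,u,g)$ and moves according to $P_t(\cdot\mid x,u,g)$. Given the current states and actions, the agents move independently. Each agent maximizes its expected total reward.

**Assumption 2.** The functions $r_t$ and $P_t$ are continuous in $g\in\mathcal P(\mathcal A\times\mathcal X)$.

The $2k$ neighborhood distributions of [6] are linear functions of $g^i[\mathbf x]$. That model, including its time-dependent color weights, is therefore covered.

Before acting at time $t$, the agents see a fresh public signal, uniform on $[0,1]$. The *history* $H$ consists of all signals and state profiles so far and all past actions. A strategy profile $\sigma$ assigns a mixed action $\sigma^i(H)$ to each agent, in a Borel way, and agents randomize independently. Strategies may ignore the signals. We write $(\tau,\mathbf x)$ for the game that starts at time $\tau$ in the profile $\mathbf x$.

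Let $V^i(H)$ be the expected remaining reward of agent $i$ under $\sigma$. Let $Q^i(H,u)$ be the same quantity when $i$ plays $u$ at $H$ and follows $\sigma$ afterwards.

**Definition 1.** A profile is *$\varepsilon$-perfect* if $\max_uQ^i(H,u)-V^i(H)\le\varepsilon$ for every agent $i$ and every history $H$, including histories of probability zero.

An arbitrary change of strategy then gains at most $T\varepsilon$. Hence, as $\varepsilon\to0$, this notion has the same limits as $\varepsilon$-subgame perfection. There are no exceptional agents. Backward induction shows that $0$-perfect profiles exist.

The *outcome* is the random measure $\Lambda^N\in\mathcal L((\mathcal X\times\mathcal U)^{T-\tau})$ whose density at $\beta$ is the point mass at the state-action path of agent $j(\beta)$.

## IV. Sanction Equilibria

Fix a starting time $\tau$. A *record* is a tuple $\xi=(\alpha,x_\tau,u_\tau,\dots,x_{T-1},u_{T-1})$, and $\xi_t$ is its part up to $u_t$. A *plan* is a random element $\Lambda$ of $\mathcal L((\mathcal X\times\mathcal U)^{T-\tau})$. Write $\Lambda_t$ for its $\xi_t$-marginal, $\mu_t$ for its $(\alpha,x_t)$-marginal, and $g_t^\alpha=g(R_\alpha\mu_t)$. The consistency condition is:

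**(E1)** For $t<T-1$, the $(\xi_t,x_{t+1})$-marginal of $\Lambda$ is almost surely $\Lambda_t(d\xi_t)\,P_t(x_{t+1}\mid x_t,u_t,g_t^\alpha)$.

In particular, $\mu_{t+1}$ is a function of $\Lambda_t$. The *environment* of label $\alpha$ is the Markov decision problem with rewards $r_t(\cdot,\cdot,g_t^\alpha)$ and transitions $P_t(\cdot\mid\cdot,\cdot,g_t^\alpha)$.

**Definition 2.** A *CDMFE from $(\tau,\mu)$* is a deterministic plan with $\mu_\tau=\mu$ that satisfies (E1) and under which almost every record uses only actions that are optimal in its environment.

Conditioning $u_t$ on $(\alpha,x_t)$ recovers the equilibrium policies of [6], up to null sets.

We now define the worst credible payoff $v_t(y,\nu)$ of an agent with state $y$ and view $\nu$. The definition runs backward in time from $v_T=0$. Given $v_{t+1}$, put
$$\theta_t(x,\nu,\nu')=\max_u\Big\{r_t(x,u,g(\nu))+\sum_{x'}P_t(x'\mid x,u,g(\nu))\,v_{t+1}(x',\nu')\Big\}.\tag{1}$$
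This is the payoff from a best deviation that is then punished. For $t=T-1$ the last argument plays no role.

Let $C_t=\Lambda_t$ be the *common history*. A *representative agent* is a random record $\xi$ whose conditional law, given all common randomness, is $\Lambda$. It must prefer the plan to a punished deviation:

**(E2)** For all $t\ge\tau$, almost surely,
$$\mathbb E\Big[\sum_{s\ge t}r_s(x_s,u_s,g_s^\alpha)\,\Big|\,C_t,\xi_t\Big]\ge\theta_t(x_t,R_\alpha\mu_t,R_\alpha\mu_{t+1}).$$

**Definition 3.** A *sanction equilibrium from $(\tau,\mu)$* is a plan with $\mu_\tau=\mu$ that satisfies (E1) and (E2).

To define $v_\tau$, we add one *marked* agent of zero mass. Each record now also contains a color pair $a\in\mathcal A$, its link to the marked agent. Let $\nu_t$ be the $(\alpha,a,x_t)$-marginal of $\Lambda$, so that $\nu_{t+1}$ is a function of $\Lambda_t$ under (E1). The marked agent has state $Y_t$, mixed action $\zeta_t$ and realized action $Z_t$. The common history becomes
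$$C_t=\big(\Lambda_t,\ (Y_s,\zeta_s)_{s\le t},\ (Z_s)_{s<t}\big).$$
With $S_t=\sum_{s\ge t}r_s(Y_s,Z_s,g(\nu_s))$, we require for all $t\geq\tau$:

**(E3)** Given $C_t$, the action $Z_t$ has law $\zeta_t$. Given $(C_t,Z_t)$, the state $Y_{t+1}$ has law $P_t(\cdot\mid Y_t,Z_t,g(\nu_t))$ if $t<T-1$.

**(E4)** Almost surely, $\mathbb E[S_t\mid C_t,Z_t]=\mathbb E[S_t\mid C_t]\ge\theta_t(Y_t,\nu_t,\nu_{t+1})$.

The equality in (E4) says that the marked agent is indifferent among the actions over which it randomizes.

**Definition 4.** A *marked equilibrium from $(\tau,y,\nu)$* is a process $(\Lambda,Y,\zeta,Z)$ with $Y_\tau=y$ and $\nu_\tau=\nu$ that satisfies (E1)–(E4). Its *value* is $\mathbb E S_\tau$, and $v_\tau(y,\nu)$ is the infimum of these values.

Definition 4 involves only $v_{\tau+1},\dots,v_T$. Proposition 1 in the Appendix shows inductively that each $v_t$ is bounded and lower semicontinuous, so the recursion is well defined. It depends only on $r$, $P$ and $R$. Note that a record's actions may depend on $a$. The view $\nu_t$ can therefore become atypical while $\mu_t$ is unaffected.

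## V. Limits of Subgame Perfect Equilibria

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the initial profiles satisfy $\mu[\mathbf x_N]\to\mu$.

(i) If $\sigma_N$ is $\varepsilon_N$-perfect in the game $(0,\mathbf x_N)$ and $\varepsilon_N\to0$, then every limit point in law of the outcomes $\Lambda^N$ is a sanction equilibrium from $(0,\mu)$.

(ii) Every sanction equilibrium from $(0,\mu)$ is the limit in law, along the whole sequence, of outcomes of $\varepsilon_N$-perfect profiles for some $\varepsilon_N\to0$.

In particular, sanction equilibria exist.

*Proof.* Both parts are contained in Proposition 1 in the Appendix. Existence follows by applying (i) to $0$-perfect profiles, since the outcome space is compact. ∎

Independent initial states with a common law, as in [6], satisfy the condition on $\mathbf x_N$ almost surely.

**Corollary 1.** Under Assumptions 1 and 2, every CDMFE is a sanction equilibrium. It is therefore a limit of $\varepsilon_N$-perfect outcomes with $\varepsilon_N\to0$.

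*Proof.* Let $J_t^\alpha(x)$ be the optimal value in the environment of label $\alpha$. We show $v_t(x,R_\alpha\mu_t)\le J_t^\alpha(x)$ by backward induction. Restrict the CDMFE to times $s\ge t$. Give a record of label $\beta$ a color pair drawn independently from $R(\alpha,\beta)$, and let the marked agent act optimally in the environment of $\alpha$. By the induction hypothesis, each threshold (1) is at most the corresponding optimal value. So this is a marked equilibrium of value $J_t^\alpha(x)$. The same bound gives (E2) for the CDMFE itself. ∎

We next ask when there are no other limits. Call a game *determinate* on $R$ if, for every $(t,\mu)$, any two CDMFEs from $(t,\mu)$ give almost every label the same environment. This holds, for example, if the equilibrium flow of mean fields is unique from every $(t,\mu)$.

A game whose transitions do not depend on $g$ is *monotone* in the sense of [2] if its rewards have the form $r_t'(x,u)+r_t''(x,g)$ and, for all $t,\mu,\tilde\mu$,
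$$\int\sum_x\big[r_t''(x,g(R_\alpha\mu))-r_t''(x,g(R_\alpha\tilde\mu))\big](\mu^\alpha-\tilde\mu^\alpha)(x)\,d\alpha\le0.\tag{2}$$
Following [20, Section 10], we call $W$ *random-free* if every $W^h$ is $\{0,1\}$-valued almost everywhere.

**Theorem 2.** Under Assumption 1, the following are equivalent.

(i) $W$ is random-free.

(ii) For every determinate game satisfying Assumption 2 and all initial profiles with convergent mean fields, every limit point of $\varepsilon_N$-perfect outcomes with $\varepsilon_N\to0$ is almost surely a CDMFE.

If (i) fails, then (ii) already fails for a monotone game with three periods and four states whose rewards are affine in the neighborhood distributions of [6].

*Proof.* *(i) implies (ii).* Since $R^{(h,h')}(\alpha,\beta)\le\min\{W^h(\alpha,\beta),W^{h'}(\beta,\alpha)\}$, the kernels $R^a$ are also $\{0,1\}$-valued almost everywhere. Let $\mathcal I^*$ be the set of labels $\alpha$ whose row $R(\alpha,\cdot)$ is $\{0,1\}$-valued almost everywhere and lies in the support of the distribution of rows in $L^1(\mathcal I)^{\mathcal A}$. This set has full measure.

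Environments depend continuously on the row. So all CDMFEs from $(t,\mu)$ give the same environment to *every* $\alpha\in\mathcal I^*$. Denote its optimal value by $J_t(\alpha,x,\mu)$. We prove two claims by backward induction on $\tau$:

(A) In every sanction or marked equilibrium starting at $\tau$, the plan (without color pairs) is almost surely a CDMFE.

(B) $v_\tau(x,R_\alpha\mu)=J_\tau(\alpha,x,\mu)$ for all $x$, $\mu$ and $\alpha\in\mathcal I^*$.

For (A), let $t\ge\tau$, and suppose that the part of $\Lambda$ after time $t$ is almost surely a CDMFE from $(t+1,\mu_{t+1})$. This is vacuous for $t=T-1$. Given all common randomness and its record up to $x_{t+1}$, the representative agent then expects the remaining reward $J_{t+1}(\alpha,x_{t+1},\mu_{t+1})$. By (B) at time $t+1$, this equals $v_{t+1}(x_{t+1},R_\alpha\mu_{t+1})$.

Hence the expression in braces in (1) is the optimal action value of $u$ in the agent's environment. Since $\mu_{t+1}$ is a function of $C_t$, the left side of (E2) is this expression at $u=u_t$. So (E2) says that $u_t$ is optimal. Descending in $t$ proves (A).

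For (B), take a marked equilibrium from $(\tau,x,R_\alpha\mu)$. One exists by Proposition 1, so (A) also shows that $J_\tau$ is defined. Because the row of $\alpha$ is $\{0,1\}$-valued, the color pair of a record is a function of its label. Thus $\nu_t=R_\alpha\mu_t$ for all $t$. By (A) and determinacy, the marked agent faces the deterministic environment of $\alpha$. Its value is at most $J_\tau(\alpha,x,\mu)$ by (E3). By (E4) and (B) at time $\tau+1$, its value is at least $J_\tau(\alpha,x,\mu)$. This proves (B).

Now (ii) follows from (A) and Theorem 1.

*(ii) implies (i).* Suppose that $W$ is not random-free. Then there are a color $h$ and a number $c>0$ such that
$$s(\alpha):=\int W^h(\alpha,\beta)\big(1-W^h(\alpha,\beta)\big)\,d\beta$$
exceeds $c$ on a set of positive measure. Take $T=3$, $\mathcal X=\mathcal U=\{-1,1\}^2$ and $x_{t+1}=u_t$. Write states as $x=(p,q)$, and put
$$g_{\rm out}=\sum_{a:\,a_1=h}\ \sum_{p,q}p\,g(a,(p,q)),\qquad g_{\rm in}=\sum_{a:\,a_2=h}\ \sum_{p,q}q\,g(a,(p,q)).$$
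Fix an action $u^\circ$ and define
$$r_0=-c\,\mathbf 1\{u\ne u^\circ\},\qquad r_1=0,\qquad r_2=(q-2)\,g_{\rm out}-p\,g_{\rm in}.$$

Let $\bar p,\bar q$ be the labelwise means of $p,q$ at time $2$, and let $L$ be the integral operator with kernel $W^h$. In a typical view, $g_{\rm out}=(L\bar p)(\alpha)$ and $g_{\rm in}=(L^*\bar q)(\alpha)$. The left side of (2) is $\langle\Delta\bar q,L\Delta\bar p\rangle-\langle\Delta\bar p,L^*\Delta\bar q\rangle=0$, so the game is monotone.

In a CDMFE starting at time $0$ or $1$, optimality at time $1$ gives
$$\|L\bar p\|_1+\|L^*\bar q\|_1=\langle\bar q,L\bar p\rangle-\langle\bar p,L^*\bar q\rangle=0 .$$
So the reward at time $2$ vanishes identically for almost every label. From time $2$, the environment is fixed by the initial mean field. The game is thus determinate, and in every CDMFE almost all agents play $u^\circ$ at time $0$.

We have $v_2(y,\nu)=r_2(y,g(\nu))$. Consider the following plan from $(1,y,R_\alpha\mu)$. A record with label $\beta$ and color pair $a$ chooses $q$ uniformly and chooses $p$ with mean
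$$\mathbf 1\{a_1=h\}-W^h(\alpha,\beta).$$
Then $\bar p=\bar q=0$. All unmarked agents receive $0$ whatever they do, so (E2) holds. The marked agent, however, has $g_{\rm out}=s(\alpha)$ and $g_{\rm in}=0$. Its best reply $q=1$ yields $-s(\alpha)$. Hence $v_1(y,R_\alpha\mu)\le-s(\alpha)$.

Now let the labels with $s(\alpha)>c$ take a costly action at time $0$, let the others play $u^\circ$, and let everybody randomize uniformly afterwards. At time $0$ the threshold in (E2) is at most $-s(\alpha)$, so (E2) holds. At later times both sides vanish. This plan is a sanction equilibrium but not a CDMFE, and by Theorem 1 it is a limit. ∎

A continuous $\{0,1\}$-valued kernel on $[0,1]^2$ is constant. So among the Lipschitz digraphons considered in [6], statement (ii) holds only for those in which a single color has full density.

## VI. Example

The next example uses exact equilibria and shows that $W$ does not determine the limit. Let $k=2$, where color $2$ means that an edge is present. There are no loops, that is, $c_{ii}=1$. We compare three random graphs, all with $W^1=W^2\equiv1/2$.

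Put $w(a)=\frac12(\mathbf 1\{a_1=2\}+\mathbf 1\{a_2=2\})$. For the color pair $a$ of two distinct vertices, let $D=\frac12\mathbb E|w(a)-m|$, where $m$ is a median of $w(a)$.

| Graph | Law of $w(a)$ | $D$ |
|---|---|---|
| Uniform random tournament | $1/2$ surely | $0$ |
| Independent directed edges, as in [6] | $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$ | $1/8$ |
| Undirected $G(N,1/2)$ | $0,1$ with equal probability | $1/4$ |

In each case Assumption 1 holds almost surely with a constant $R$. This follows from Hoeffding's inequality and a union bound over pairs of vertex sets.

Agents first decide whether to contribute to a public good. They then choose between two congested routes, and users of route $1$ disturb their neighbors. Formally, $T=3$, $\mathcal X=\mathcal U=\{0,1\}$ and $x_{t+1}=u_t$. With $\bar g$ the $\mathcal X$-marginal of $g$ and constants $b,c,K>0$,
$$r_0=-cu,\qquad r_1=b\,\bar g(1),\qquad r_2=-\bar g(x)-K\sum_aw(a)\,g(a,1).$$
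These rewards are affine in the neighborhood distributions of [6], and they satisfy (2). In every CDMFE nobody contributes and half of the agents take each route. The game is determinate.

**Theorem 3.** For each of the three models, the following holds almost surely, for any initial profiles with convergent mean fields.

(i) If $c>KD$, then every limit point of $\varepsilon_N$-perfect outcomes with $\varepsilon_N\to0$ is almost surely a CDMFE.

(ii) If $c<KD$, then for all large $N$ there is a $0$-perfect profile in which everybody contributes. It is pure, ignores the public signals, and depends only on the time and the current state profile.

*Proof.* (i) We have $v_2=r_2$. In any sanction or marked equilibrium, (E2) at time $1$ says that agents choose a least congested route. So exactly half of the mass is in state $1$ at time $2$. For any coupling of a color pair $a$ with a uniform state $x$,
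$$\mathbb E\big[w(a)\mathbf 1\{x=1\}\big]=\tfrac14+\mathbb E\big[(w(a)-m)(\mathbf 1\{x=1\}-\tfrac12)\big]\le\tfrac14+D .$$
In a typical view the left side equals $1/4$.

Consider a sanction equilibrium from time $0$, and let $z$ be its mass of contributors. The representative agent's reward from time $1$ on is $bz-\frac12-\frac K4$. The bound above gives
$$v_1(y,R_\alpha\mu_1)\ge bz-\tfrac12-\tfrac K4-KD .$$
If $c>KD$, a contributor violates (E2) at time $0$. So $z=0$ and the plan is almost surely a CDMFE. Now apply Theorem 1.

(ii) Everybody plays $1$ at time $0$. At time $1$, if exactly one agent $i$ is in state $0$, then the $\lfloor N/2\rfloor$ agents $j$ with the largest $w(a_{ij})$ play $1$, with ties broken by index. Otherwise the agents $1,\dots,\lfloor N/2\rfloor$ play $1$. All remaining agents play $0$. Actions at time $2$ are irrelevant and are set to $0$.

At time $1$, every profile with $\lfloor N/2\rfloor$ ones is a Nash equilibrium. Indeed, switching routes never puts an agent in a smaller group, and its own state does not enter its $K$-term because $w(a_{ii})=0$.

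By Hoeffding's inequality and a union bound, the empirical law of $(w(a_{ij}))_j$ converges almost surely, uniformly in $i$, to the law in the table. This holds both over all $j$ and over $j\le N/2$. So a deviation at time $0$ saves $c$, raises the deviator's $K$-term from $K/4+o(1)$ to $K(1/4+D)+o(1)$, and changes its other rewards by $O(1/N)$. For $c<KD$ and large $N$, no agent gains. ∎

For $K/8<c<K/4$, the mean field prediction is thus correct on the two directed models and fails on the undirected one. For $c<K/8$, it is correct only on tournaments. If $b>c$, the equilibria in (ii) give every agent $b-c+o(1)$ more than the CDMFE.

## VII. Conclusion

We have identified all limits of approximate subgame perfect equilibria with observed actions on dense colored digraphs. They are governed by the joint law of opposite edge colors. For determinate games, the mean field prediction is always right precisely when the labels of two agents determine their link. Our results concern finite horizons and give no rates. Theorem 1(ii) produces approximate equilibria, and it remains open which sanction equilibria are limits of exact ones in general. Partial monitoring and sparse networks are further natural directions.

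## References

[1] M. Huang, R. P. Malhamé and P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, vol. 6, 2006.

[2] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[3] P. E. Caines and M. Huang, "Graphon mean field games and their equations," *SIAM J. Control Optim.*, vol. 59, 2021.

[4] K. Cui and H. Koeppl, "Learning graphon mean field games and approximate Nash equilibria," *ICLR*, 2022.

[5] H. Amini, Z. Cao, G. Dayanıklı, M. Laurière, K. Shao and A. Sulem, "Extended graphon mean-field games in discrete time," arXiv:2609.04737.

[6] C. Fabian, K. Cui and H. Koeppl, "Mean field games on weighted and directed graphs via colored digraphons," arXiv:2209.03887.

[7] D. Lacker, "On the convergence of closed-loop Nash equilibria to the mean field game limit," arXiv:1808.02745.

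[8] M. F. Djete, "Non-exchangeable mean field games with moderate interactions and common noise," arXiv:2605.14901.

[9] M. Iseri and J. Zhang, "Set values for mean field games," arXiv:2107.01661.

[10] F. Höfer, H. M. Soner and A. Yılmaz, "Markov perfect equilibria in discrete finite-player and mean-field games," arXiv:2507.04540.

[11] J. Doncel, N. Gast and B. Gaujal, "Discrete mean field games: existence of equilibria and convergence," arXiv:1909.01209.

[12] D. Abreu, "On the theory of infinitely repeated games with discounting," *Econometrica*, vol. 56, 1988.

[13] D. Abreu, D. Pearce and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[14] J.-P. Benoît and V. Krishna, "Finitely repeated games," *Econometrica*, vol. 53, 1985.

[15] A. Wolitzky, "Cooperation in large societies," survey, MIT, 2022.

[16] D. Lacker, "A general characterization of the mean field limit for stochastic differential games," arXiv:1408.2708.

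[17] D. Lacker and A. Soret, "A label-state formulation of stochastic graphon games and approximate equilibria on large networks," *Math. Oper. Res.*, vol. 48, 2023.

[18] P. Diaconis and S. Janson, "Graph limits and exchangeable random graphs," arXiv:0712.2749.

[19] L. Lovász and K. Vesztergombi, "Nondeterministic graph property testing," arXiv:1202.5337.

[20] S. Janson, "Graphons, cut norm and distance, couplings and rearrangements," arXiv:1009.2376.

## Appendix

A uniform signal can generate any Borel kernel into a standard Borel space. We therefore let public signals "draw" random elements freely. We write $\|r\|$ for the supremum of $|r_t|$.

### A. Repairing small defects

The limit conditions give correct incentives only to most agents at most histories. The next lemma upgrades this to all agents at all histories.

A *scheme* for the game $(\tau,\mathbf x)$ consists of a strategy profile $\sigma$ and Borel maps $\gamma^j$ from histories to $\mathcal P(\mathcal A\times\mathcal X)$. It is played like the true game, except that the reward and transition of agent $j$ at $H$ are evaluated at $\gamma^j(H)$. Let $\tilde V^j$ and $\tilde Q^j$ be its continuation values.

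Fix $\varepsilon_0\ge0$. The *defect* of agent $j$ at a history $H$ with current profile $\mathbf x'$ is
$$e^j(H)=\big|\gamma^j(H)-g^j[\mathbf x']\big|_1+\Big(\max_u\tilde Q^j(H,u)-\tilde V^j(H)-\varepsilon_0\Big)_+ .$$
Let $m^j(H)$ be the expected sum of the defects of $j$ from $H$ on, including $e^j(H)$, and put $\bar m=\frac1N\sum_jm^j$. The scheme is *$\kappa$-regular* if all defects vanish at all histories that follow an action of prescribed probability less than $\kappa$.

**Lemma 2.** Let Assumption 2 hold and let $\varepsilon,\kappa\in(0,1)$. There is $\delta>0$, depending only on $\varepsilon$, $\kappa$ and the game data, with the following property. If a $\kappa$-regular scheme has $\mathbb E\,\bar m(H_\tau)\le\delta$, then the true game has an $(\varepsilon_0+\varepsilon)$-perfect profile. Its play can be coupled with the scheme so that, with probability at least $1-\varepsilon$, all but $\varepsilon N$ agents have the same path in both. If also $\mathbb E\,m^i(H_\tau)\le\delta$, then the two expected payoffs of agent $i$ differ by at most $\varepsilon$.

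*Proof.* Let $\rho$ be a common modulus of continuity of $r$ and $P$ in the $\ell^1$ norm. We use levels $\ell_\tau,\dots,\ell_{T-1}>0$, chosen below.

*Construction.* The public signals maintain a simulated history $\tilde H_t$ of the scheme and an increasing set $B_t$ of *released* agents. Outside $B_t$, true and simulated states agree. Initially the two profiles coincide and $B_\tau=\{j:m^j(\tilde H_\tau)>\ell_\tau\}$.

If $\bar m(\tilde H_t)>\ell_t^2$ or $|B_t|>2\ell_tN$, the simulation *stops*, and a fixed $0$-perfect profile of the remaining true game is played. Otherwise each $j\notin B_t$ is prescribed $\sigma^j(\tilde H_t)$, and the action it actually takes is entered in the simulated history. The next signal then draws, independently:

- for $j\in B_t$, a simulated action and next state according to the scheme;
- for $j\notin B_t$, a simulated next state from its conditional law given the true next state, under a maximal coupling of the two transition laws (equal to the true state if that state had probability zero);
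- the next signal of the scheme.

We obtain $B_{t+1}$ from $B_t$ by adding all agents whose two states differ and all agents with $m^j(\tilde H_{t+1})>\ell_{t+1}$.

The actions of released agents are defined by backward induction. At each history they play a Nash equilibrium of the finite one-shot game among them, given the prescriptions of the others and the continuation values. The Nash correspondence has a closed graph and nonempty compact values, so a Borel selection exists. Released agents thus have no profitable one-step deviation, and after a stop nobody has one.

Whatever the released agents do, the simulated history follows the law of the scheme. If an unreleased agent deviates, it follows the law of the scheme with that deviation. After a stop we let the simulated history continue on its own.

*Estimates.* Consider a time $t$ at which the simulation runs. For $j\notin B_t$, the true field differs from $\gamma^j(\tilde H_t)$ by at most $2|B_t|/N+e^j\le5\ell_t$. So the two rewards of $j$ differ by at most $\rho(5\ell_t)$, and its two next states differ with probability at most $\rho(5\ell_t)$.

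Suppose that at most one unreleased agent switches to a pure action $u$. Then, for every $j$,
$$\mathbb E\,m^j(\tilde H_{t+1})\le m^j(\tilde H_t)/\kappa .$$
If $u$ has prescribed probability at least $\kappa$, this follows by conditioning on it. Otherwise the left side is zero by regularity.

By Markov's inequality, the probability that the simulation stops at $t+1$ or that a given unreleased agent is released at $t+1$ is at most
$$p_t=\rho(5\ell_t)+\frac{\ell_t}{\kappa\ell_{t+1}}+\frac{\ell_t^2}{\kappa\ell_{t+1}^2}+\frac{2\ell_t+\rho(5\ell_t)}{\ell_{t+1}} .$$
For the last term, note that if $\bar m(\tilde H_{t+1})\le\ell_{t+1}^2$, then at most $\ell_{t+1}N$ agents have $m^j>\ell_{t+1}$. A stop then requires $B_t$ and the new mismatches together to exceed $\ell_{t+1}N$ agents.

Given $\lambda>0$, choose the levels backward in time so that all $\ell_t$, $\rho(5\ell_t)$ and $p_t$ are at most $\lambda$. For an unreleased agent $j$ at a running history $H$, and every action $u$, we get
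$$|Q^j(H,u)-\tilde Q^j(\tilde H,u)|\le T\lambda+2T^2\|r\|\lambda=:\lambda' .$$
Both $V^j$ and $\tilde V^j$ average these values under $\sigma^j(\tilde H)$. So $j$ gains at most $\varepsilon_0+\lambda+2\lambda'$ by deviating.

Take $\delta=\lambda\ell_\tau^2$. The simulation stops at time $\tau$ with probability at most $\lambda$, and at any time with probability at most $T\lambda$. If it never stops, at most $2\lambda N$ agents are released. If $\mathbb E\,m^i(H_\tau)\le\delta$, then $i\in B_\tau$ with probability at most $\lambda$, so its two payoffs differ by at most $\lambda'+4T\|r\|\lambda$. A small $\lambda$ gives all claims. ∎

### B. The backward induction

**Proposition 1.** Let Assumptions 1 and 2 hold and let $\tau\in\mathcal T$. Let agents $i=i_N$ and profiles $\mathbf x_N$ satisfy $x_N^i=y$ and $\nu^i[\mathbf x_N]\to\nu$. Append $a_{ij}$ to the record of agent $j$ in $\Lambda^N$. Let $Y^N,\zeta^N,Z^N$ be the states, mixed actions and actions of agent $i$.

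(a) For $\varepsilon_N$-perfect profiles of $(\tau,\mathbf x_N)$ with $\varepsilon_N\to0$, every limit point in law of $(\Lambda^N,Y^N,\zeta^N,Z^N)$ is a marked equilibrium from $(\tau,y,\nu)$. Along the same subsequence, the payoff of $i$ converges to its value.

(b) For every marked equilibrium from $(\tau,y,\nu)$, there are $\varepsilon_N$-perfect profiles with $\varepsilon_N\to0$ such that $\Lambda^N\to\Lambda$ in law and the payoff of $i$ converges to its value.

(c) The function $v_\tau$ is bounded and lower semicontinuous, and the infimum defining it is attained.

Parts (a) and (b) also hold without a marked agent, for sanction equilibria from $(\tau,\mu)$, if $\mu[\mathbf x_N]\to\mu$.

*Proof.* We use backward induction on $\tau$, simultaneously for all graph sequences that converge to $R$. We treat the marked case. The unmarked case follows by deleting the color pairs from the records and omitting the special role of $i$.

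Let $v_t^{N,\varepsilon}(j,\mathbf x)$ be the infimum of the expected payoff of $j$ over the $\varepsilon$-perfect profiles of $(t,\mathbf x)$, with $v_T^{N,\varepsilon}=0$. The induction hypothesis has two consequences for every $t>\tau$.

**(L)** If $\varphi\le v_t$ is continuous and $\varepsilon_N\to0$, then $v_t^{N,\varepsilon_N}(j,\mathbf x)\ge\varphi(x^j,\nu^j[\mathbf x])-o(1)$, uniformly in $j$ and $\mathbf x$.

Otherwise compactness gives a violating subsequence with constant state and convergent views, which contradicts (a).

**(U)** Fix $\varepsilon>0$ and, with $\sup\emptyset=0$, put
$$\psi_n(\nu')=\sup\Big\{\big(v_t^{N,\varepsilon}(j,\mathbf x)-v_t(x^j,\nu')\big)_+\ :\ N\ge n,\ d(\nu^j[\mathbf x],\nu')<1/n\Big\}.$$
Then $\psi_n\downarrow0$ pointwise.

Otherwise a violating subsequence contradicts (b), applied to a marked equilibrium attaining $v_t$. Each $\psi_n$ is bounded and Borel, being a countable supremum.

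**Proof of (a).** All variables take values in compact spaces, and we pass to a subsequence that converges in law. Given $H_t$, the pairs $(U_t^j,X_{t+1}^j)$ are independent over $j$. By Chebyshev's inequality, $\Lambda_t^N$ and each $\nu^j[\mathbf X_{t+1}]$ are within expected distance $O(N^{-1/2})$ of their conditional means given $H_t$. Let $\bar C_t^N$ be $C_t^N$ with $\Lambda_t^N$ replaced by its conditional mean. It is a function of $H_t$, and its distance from $C_t^N$ tends to zero in probability.

*Condition (E1).* Condition on $H_t$ and all actions at time $t$. The $(\xi_t,x_{t+1})$-marginal of $\Lambda^N$ concentrates in the same way around
$$\Lambda_t^N(d\xi_t)\,P_t\big(x_{t+1}\mid x_t,u_t,g^{j(\alpha)}[\mathbf X_t]\big).$$
By Lemma 1(ii), we may replace the field by $g(R_\alpha\mu_t^N)$ with a vanishing error. By Lemma 1(i), the resulting measure is a continuous function of $\Lambda^N$. So (E1) holds in the limit.

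*Condition (E2).* Fix a continuous $\varphi\le v_{t+1}$, and let $\theta_t^\varphi$ be (1) with $\varphi$ in place of $v_{t+1}$. Let $\bar\nu^j$ be the conditional mean of $\nu^j[\mathbf X_{t+1}]$ given $H_t$. If $j$ changes its action, the law of the other agents' next states is unchanged, so its next view still concentrates around $\bar\nu^j$. The continuation of the profile is $\varepsilon_N$-perfect, so (L) gives
$$\max_uQ^j(H_t,u)\ge\theta_t^\varphi\big(X_t^j,\nu^j[\mathbf X_t],\bar\nu^j\big)-o(1),$$
uniformly in $j$ and $H_t$. Moreover, the nonnegative variable $\max_uQ^j(H_t,u)-Q^j(H_t,U_t^j)$ has conditional mean at most $\varepsilon_N$. Hence, uniformly over $j$ and over functions $F(H_t,U_t^j)\in[0,1]$,
$$\mathbb E\Big[F\cdot\Big(\sum_{s\ge t}r_s(X_s^j,U_s^j,g^j[\mathbf X_s])-\theta_t^\varphi\big(X_t^j,\nu^j[\mathbf X_t],\nu^j[\mathbf X_{t+1}]\big)\Big)\Big]\ge-o(1).\tag{3}$$

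Let $f(C_t,\xi_t)\in[0,1]$ be continuous. In (3), take $F$ to be $f$ evaluated at $\bar C_t^N$ and at the record of $j$, with the label averaged over $I_j$. Average over $j$, replace $\bar C_t^N$ by $C_t^N$, and use Lemma 1(ii) to replace true views by typical ones. By Lemma 1(i) we can pass to the limit, which gives
$$\mathbb E\int f(C_t,\xi_t)\Big(\sum_{s\ge t}r_s(x_s,u_s,g_s^\alpha)-\theta_t^\varphi(x_t,R_\alpha\mu_t,R_\alpha\mu_{t+1})\Big)\Lambda(d\xi)\ge0 .$$
Since $v_{t+1}$ is bounded and lower semicontinuous, we may let $\varphi\uparrow v_{t+1}$. As $f$ is arbitrary, (E2) follows.

*Conditions (E3) and (E4).* The identities in (E3) hold exactly given $H_t$. They pass to the limit when tested against $f(\bar C_t^N)$ with $f$ continuous. The inequality in (E4) follows from (3) with $j=i$ and $F=f(\bar C_t^N)$.

For the equality, note that the numbers $Q^i(H_t,u)-V^i(H_t)$ are at most $\varepsilon_N$ and have mean zero under $\zeta_t^N$. Therefore
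$$\Big|\mathbb E\Big[f(\bar C_t^N)\big(\mathbf 1\{Z_t^N=u\}-\zeta_t^N(u)\big)S_t^N\Big]\Big|=\Big|\mathbb E\Big[f(\bar C_t^N)\,\zeta_t^N(u)\big(Q^i(H_t,u)-V^i(H_t)\big)\Big]\Big|\le\varepsilon_N ,$$
where $S_t^N$ is the remaining reward of $i$. In the limit this gives $\mathbb E[S_t\mid C_t,Z_t]=\mathbb E[S_t\mid C_t]$. Finally, $S_\tau$ is a bounded continuous function of the variables, so the payoffs converge.

**Proof of (b).** Fix a marked equilibrium and $\varepsilon\in(0,1)$. Below, $M$ denotes constants that depend only on the game data. Choose everywhere defined Borel versions of the law of $(\Lambda_{t+1},\zeta_{t+1})$ given $(C_t,Z_t,Y_{t+1})$. Also choose Borel versions of the policies $\pi_t(u_t\mid C_t,\xi_{t-1},x_t)$ obtained by disintegrating $\Lambda_t$.

*Step 1: free play.* We first describe a scheme without punishments. The first signal draws independent labels $\alpha_j$, uniform on $I_j$. The record of $j\ne i$ starts with $(\alpha_j,a_{ij},x_N^j)$. At each time $t$, the signal draws $(\Lambda_t,\zeta_t)$ and then independent recommendations from $\pi_t$, which the agents $j\ne i$ follow. Agent $i$ plays $\zeta_t$, and its states and actions serve as $Y$ and $Z$. The fields are $\gamma^j=g(\hat\nu_t^j)$, with *nominal views*
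$$\hat\nu_t^i=\nu_t,\qquad\hat\nu_t^j=R_{\alpha_j}\mu_t\quad(j\ne i).$$

The common process $C=(\Lambda,Y,\zeta,Z)$ then has exactly the law of the marked equilibrium. Given $C$, the records $\xi^j$ are independent and are generated by the same kernels that generate $\Lambda$ from $\nu$. Their average initial law is $\nu^i[\mathbf x_N]$ up to $O(1/N)$, and its density converges weak-$*$ to that of $\nu$. Hence, for every bounded Borel function $\Phi$,
$$\frac1N\sum_{j\ne i}\Phi(C,\xi^j)\to\int\Phi(C,\xi)\,\Lambda(d\xi)\quad\text{in probability.}\tag{4}$$
In particular, the outcome of free play converges to $\Lambda$ in probability.

Let $\tilde{\mathbf X}_t$ be the state profile in free play. We claim that
$$\mathbb E\,d\big(\nu^i[\tilde{\mathbf X}_t],\hat\nu_t^i\big)\to0,\qquad\frac1N\sum_j\mathbb E\,d\big(\nu^j[\tilde{\mathbf X}_t],\hat\nu_t^j\big)\to0 .\tag{5}$$
The first statement follows from (4). For the second, $\alpha_j$ is independent of $C$ and of the other agents' states, and the state of $j$ changes its own view by $O(1/N)$. By Lemma 1(ii), the average is therefore at most
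$$2|\mathcal X|\eta_N+\mathbb E\int d\big(R_\alpha\mu[\tilde{\mathbf X}_t],R_\alpha\mu_t\big)\,d\alpha+O(1/N).$$
This tends to zero by (4), the continuity of $R_\alpha$ and dominated convergence.

In free play the pair $(C,\xi^j)$ evolves autonomously. So the continuation value of $j\ne i$ is a fixed Borel function $q_t(C_t,\xi_t^j)$, which is a version of the left side of (E2). Likewise, the continuation values of $i$ before and after its action are versions of the two conditional expectations in (E4).

*Step 2: punishments.* Call an action a *violation* if its prescribed probability is less than $\kappa:=\varepsilon$. Follow free play until the first violation, say at time $t$. Select a violator $j$, different from $i$ if possible. From time $t+1$ on, use the true fields and an $\varepsilon$-perfect profile that gives $j$ at most $v_{t+1}^{N,\varepsilon}(j,\tilde{\mathbf X}_{t+1})+\varepsilon$. This scheme is $\kappa$-regular for every $\varepsilon_0\ge\varepsilon$.

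Without deviations only $i$ can commit a violation, and it does so with probability at most $T|\mathcal U|\varepsilon$. So before a violation, the values $\tilde V^j$ are within $M\varepsilon$ of the free play values. The same holds for $\tilde Q^j(H,u)$ if $u$ is not a violation. In free play such actions give no gain: for $j\ne i$ the only one is the recommendation, and for $i$ this holds almost surely by the equality in (E4).

If $u$ is a violation, then
$$\tilde Q^j(H,u)\le\theta_t\big(\tilde X_t^j,\hat\nu_t^j,\hat\nu_{t+1}^j\big)+\mathbb E\big[o_{t+1}^j\mid H\big]+\varepsilon ,$$
where
$$o_{t+1}^j=\max_{y'}\Big(v_{t+1}^{N,\varepsilon}\big(j,(y',\tilde{\mathbf X}_{t+1}^{-j})\big)-v_{t+1}(y',\hat\nu_{t+1}^j)\Big)_+ .$$
Here we used that $\hat\nu_{t+1}^j$ is determined by $H$ through (E1), and that the action of $j$ does not affect the other agents' next states.

*Step 3: the defects vanish on average.* Take $\varepsilon_0=M\varepsilon$ with $M$ large enough. Before a violation, the defect of $j$ is almost surely at most
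$$2d\big(\nu^j[\tilde{\mathbf X}_t],\hat\nu_t^j\big)+(\theta_t^j-q_t^j)_++\mathbb E\big[o_{t+1}^j\mid H\big],$$
where $\theta_t^j$ is the threshold above and $q_t^j$ is the free play value of $j$. After a violation the defect is zero. It therefore suffices to show that, under free play, these three terms have vanishing expectation both for $j=i$ and on average over $j$.

For the first term this is (5). The second term is zero for $i$ by (E4), and its average tends to zero by (4) and (E2). The third term is zero for $t=T-1$. Otherwise fix $n$. By (5), we have $o_{t+1}^j\le\psi_n(\hat\nu_{t+1}^j)$ outside an event of vanishing probability, both for $j=i$ and for a uniformly chosen $j$. In these two cases the nominal view has the law of $\nu_{t+1}$ and, up to $O(1/N)$, the law of $R_\alpha\mu_{t+1}$ with an independent uniform $\alpha$. Neither law depends on $N$. Letting $N\to\infty$ and then $n\to\infty$, the claim follows from (U) and dominated convergence.

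Thus $\mathbb E\,\bar m(H_\tau)\to0$ and $\mathbb E\,m^i(H_\tau)\to0$. For all large $N$, Lemma 2 gives an $M\varepsilon$-perfect profile of the true game. With probability at least $1-M\varepsilon$, its outcome is within distance $M\varepsilon$ of the free play outcome. The payoff of $i$ is within $M\varepsilon$ of the value of the marked equilibrium. Letting $\varepsilon$ tend to zero slowly with $N$ proves (b).

**Proof of (c).** Every pair $(y,\nu)$ arises from a sequence as in the proposition. Indeed, give agent $1$ the state $y$, and draw $(a_{1j},x^j)$ for $j\ge2$ independently from the average density of $\nu$ on $I_j$. Recoloring the edges at one vertex changes $\eta_N$ by $O(1/N)$, and $\nu^1[\mathbf x]\to\nu$ almost surely. Applying (a) to $0$-perfect profiles shows that marked equilibria exist. Hence $|v_\tau|\le T\|r\|$.

Now let $\nu_n\to\nu$. By (b) and the preceding construction, we can choose increasing sizes $N_n$, graphs with $\eta_{N_n}\le1/n$, and $1/n$-perfect profiles with the following property: agent $1$ has state $y$, a view within $1/n$ of $\nu_n$, and payoff at most $v_\tau(y,\nu_n)+1/n$. These graphs converge to $R$. So (a) yields a marked equilibrium from $(\tau,y,\nu)$ of value at most $\liminf_nv_\tau(y,\nu_n)$. This proves lower semicontinuity, and the choice $\nu_n=\nu$ shows that the infimum is attained. The induction is complete. ∎
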